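\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\def\Real{\mathbb{R}}
\def\PD{\mathrm{PD}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Sharp Convergence Thresholds for Bregman BFGS Updates\\ on Smooth Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kanamori and Ohara attached to each potential function $V$ a self-scaling quasi-Newton
method, called $V$-BFGS. They proved that it converges on uniformly convex functions if
$\nu(z)=-zV'(z)$ lies between two positive constants. This excludes the power potentials,
$\nu(z)=z^\gamma$ with $\gamma<1/n$, except for the BFGS method $\gamma=0$.
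We determine which power potentials give convergence on all convex $C^2$ functions with
bounded level sets. In dimension $n\geq3$, with exact or strong Wolfe line searches, they
are precisely those with $\gamma\geq-1/(n-2)$. For every smaller exponent, the method with
exact line searches and suitable initial data converges to a non-stationary point of a
strictly convex polynomial. For $n=3$ and $\gamma=-2$, one such polynomial is
$u^2+t^8+w^{10}$. The convergence result covers every potential for which
$z\nu(z)^{n-2}$ is bounded near zero.
We also treat convex functions that are only bounded below and have a Lipschitz gradient.
For $n\geq2$, Wolfe steps guarantee $\liminf_k\|\nabla f(x_k)\|=0$ on this class if and only
if $\int_0^1dz/(z\sqrt{\nu(z)})=\infty$.
\end{abstract}

\section{Introduction}
\label{sec:intro}
This paper concerns the problem
\begin{align*}
 \text{minimize}\ f(x),\quad x\in\Real^n,
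\end{align*}
where $f$ is smooth and convex and $n\geq2$. A quasi-Newton method keeps a positive definite
matrix $B_k$ and moves from $x_k$ to $x_{k+1}=x_k-\alpha_kB_k^{-1}g_k$, where
$g_k=\nabla f(x_k)$ and $\alpha_k>0$. Put $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$.
The updates to be studied have the self-scaling form
\begin{align}
 \label{eqn:self-scaling}
 B_{k+1}=\theta_k\bigg(B_k-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}\bigg)
 +\frac{y_ky_k^\top}{s_k^\top y_k},\qquad\theta_k>0.
\end{align}
The BFGS update is the case $\theta_k=1$. Fletcher \cite{fletcher} characterized it by a
variational problem. Kanamori and Ohara \cite{ko1,ko2} replaced the objective of that
problem by the Bregman divergence of a potential $V(\det B)$. The solution, their $V$-BFGS
update, is \eqref{eqn:self-scaling} with
\begin{align}
 \label{eqn:theta}
 \theta_k=\frac{\nu(\det B_{k+1})}{\nu(\det B_k)},\qquad \nu(z)=-zV'(z).
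\end{align}
The convergence theorem of \cite{ko2} requires $f$ to be uniformly convex and
$0<\inf\nu\leq\sup\nu<\infty$. As noted there, the second condition fails for the main
example, the power potentials $\nu(z)=z^\gamma$, $\gamma\neq0$.

For the BFGS method uniform convexity is unnecessary. Powell \cite{powell76} proved
convergence with Wolfe steps on convex $C^2$ functions with bounded level sets, and Ding et
al.\ \cite{ding} gave complexity bounds for convex functions that are bounded below and have
a Lipschitz gradient. Nocedal and Yuan \cite{nocedal-yuan} proved convergence on convex
functions for the scaling $\theta_k=s_k^\top y_k/s_k^\top B_ks_k$ of Oren and Luenberger
\cite{oren}, which is the limiting case $\gamma\to1/n$. Al-Baali \cite{albaali} treated a
class of methods with restricted scaling factors. One may therefore ask whether Powell's
theorem holds for every potential.

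Our purpose is to show that it does not, and to locate the boundary. For power potentials
with exact or strong Wolfe line searches, the boundary is $\gamma=-1/(n-2)$. Below it the
method can fail on a strictly convex polynomial. If level sets may be unbounded, we
characterize the convergent potentials by an integral test, and the BFGS method is then
itself the boundary of the power family. Table~\ref{tbl:summary} collects the two
thresholds.

\begin{table}[tb]
\caption{The exponents $\gamma<1/n$ for which convergence holds on the whole class, for
$n\geq3$. The Wolfe constants $0<c_1<c_2<1$ are arbitrary but fixed.}
\label{tbl:summary}
\centering\vspace*{2mm}\small
\begin{tabular}{p{40mm}|p{24mm}|c|c}
 objective functions & line search & conclusion & if and only if\\\hline
 convex, $C^2$, bounded level set & exact, or strong Wolfe
 & $f(x_k)\to\min f$ & $\gamma\geq-\frac1{n-2}$\\\hline
 convex, bounded below, Lipschitz gradient & Wolfe, or strong Wolfe
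 & $\liminf\|g_k\|=0$ & $\gamma\geq0$
\end{tabular}
\end{table}

The earlier counterexamples known to us rest on other causes of failure. Those of Dai
\cite{dai} and Mascarenhas \cite{mascarenhas} for BFGS are non-convex. Those of Asl and
Overton \cite{asl} for scaled memoryless BFGS, and of Xie \cite{xie} for full BFGS, are convex
but non-smooth. Liu et al.\ \cite{liu} showed that the DFP method can fail on a uniformly
convex function, using inexact steps and a Hessian that is not Lipschitz continuous. We take
two ideas from this literature. One is to look for a self-similar run, as in
\cite{dai,mascarenhas}. The other is to perturb such a run along the stable manifold of a
rescaled iteration, a device also used in \cite{xie}.

The paper is arranged as follows. Section~\ref{sec:update} recalls the potentials and the
update. Section~\ref{sec:convergence} proves convergence down to the threshold, and
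Section~\ref{sec:examples} gives the counterexamples below it.
Section~\ref{sec:unbounded} contains the integral test, and Section~\ref{sec:remarks} lists
the questions that remain. Three constructions are carried out in the appendices.

We write $\PD(n)$ for the symmetric positive definite matrices of order $n$, and
$\lambda_{\min}$ for the least eigenvalue. The symbol $\|\cdot\|$ means the Euclidean norm of
a vector or the spectral norm of a matrix, and $\diag(\cdot,\cdot)$ is a block diagonal
matrix.

\section{Potential Functions and the $V$-BFGS Update}
\label{sec:update}
\begin{definition}[potential, \cite{ko2}]
 Let $V$ be a strictly convex, decreasing $C^3$ function on $(0,\infty)$. Put
 $\nu(z)=-zV'(z)$ and $\beta(z)=z\nu'(z)/\nu(z)$. We call $V$ a potential if $\nu>0$,
 $\beta<1/n$, and $z/\nu(z)^{n-1}\to0$ as $z\to0$.
\end{definition}
Because $\beta<1/n$, the functions
\begin{align*}
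 \Delta(z)=z/\nu(z)^n\qquad\text{and}\qquad\nu(z)\Delta(z)
\end{align*}
are strictly increasing. For $B_k\in\PD(n)$ and $s_k^\top y_k>0$, equations
\eqref{eqn:self-scaling} and \eqref{eqn:theta} have exactly one solution
$B_{k+1}\in\PD(n)$ \cite[Theorem 1 and Appendix A]{ko2}.

\begin{example}
 \label{example:power}
 The power potential is $V(z)=(1-z^\gamma)/\gamma$ with $\gamma<1/n$, read as $-\log z$ when
 $\gamma=0$. It has $\nu(z)=z^\gamma$, and by \cite[Example 4]{ko2},
 \begin{align}
  \label{eqn:power}
  \theta_k=\bigg(\frac{s_k^\top y_k}{s_k^\top B_ks_k}\bigg)^{\rho},\qquad
  \rho=\frac{\gamma}{1-(n-1)\gamma}\in\Big(-\frac1{n-1},\,1\Big).
 \end{align}
 In particular, the method is invariant under linear changes of variables.
\end{example}

A \emph{run} is an infinite sequence $(x_k,B_k)$ produced by the method, with $g_k\neq0$ for
all $k$. Put
\begin{align*}
 \delta_k=-g_k^\top s_k>0,\qquad \tau_k=s_k^\top y_k/\delta_k,
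\end{align*}
and fix $0<c_1<c_2<1$. A step is a \emph{Wolfe} step if $f(x_k)-f(x_{k+1})\geq c_1\delta_k$
and $\tau_k\geq1-c_2$. It is a \emph{strong Wolfe} step if also $\tau_k\leq1+c_2$. It is
\emph{exact} if $\alpha_k$ minimizes $f$ on the search ray, and then $\tau_k=1$.

The inverse form of \eqref{eqn:self-scaling} is $B_{k+1}^{-1}=U_{\theta_k}[B_k^{-1};s_k,y_k]$,
where
\begin{align}
 \label{eqn:U}
 U_\theta[H;s,y]=\frac1\theta PHP^\top+\frac{ss^\top}{s^\top y},\qquad
 P=I-\frac{sy^\top}{s^\top y}.
\end{align}
For an invertible symmetric matrix $H$ of order $j$, the usual determinant formula reads
\begin{align}
 \label{eqn:detU}
 \det U_\theta[H;s,y]=\theta^{1-j}\,\frac{s^\top H^{-1}s}{s^\top y}\,\det H .
\end{align}
As in \cite{ko2}, we normalize $B_k$ by $\nu$. Let
\begin{gather*}
 z_k=\det B_k,\qquad\nu_k=\nu(z_k),\qquad\bar B_k=B_k/\nu_k,\qquad K_k=\bar B_k^{-1},\\
 T_k=\tr\bar B_k,\qquad\Delta_k=\det\bar B_k=\Delta(z_k),\qquad
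 p_k=g_k^\top K_kg_k,\qquad \pi_k=\nu_{k+1}s_k^\top y_k .
\end{gather*}
Then $s_k=-\delta_kK_kg_k/p_k$. The update and its determinant become
\begin{align}
 \label{eqn:normalized}
 \bar B_{k+1}&=\bar B_k-\frac{g_kg_k^\top}{p_k}+\frac{y_ky_k^\top}{\pi_k},\\
 \label{eqn:det-ratio}
 \frac{\Delta_k}{\nu_{k+1}\Delta_{k+1}}&=\frac{\delta_k}{\tau_kp_k}.
\end{align}

\section{Convergence Analysis}
\label{sec:convergence}
The following assumption is weaker than the one in \cite{ko2}, since the Hessian may be
singular.
\begin{assumption}
 \label{assumption:convex}
 The function $f$ is $C^2$. The set $\mathcal L=\{x\mid f(x)\leq f(x_0)\}$ is bounded and
 convex, and $\nabla^2f$ is positive semidefinite on $\mathcal L$.
\end{assumption}

\begin{theorem}
 \label{theorem:convergence}
 Let $n\geq2$, and let $V$ be a potential with
 \begin{align}
  \label{eqn:growth}
  \limsup_{z\to0}\ z\,\nu(z)^{n-2}<\infty .
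 \end{align}
 Under Assumption~\ref{assumption:convex}, every $V$-BFGS run whose steps are exact or strong
 Wolfe steps satisfies $f(x_k)\to\min f$.
\end{theorem}
For $n=2$ every potential satisfies \eqref{eqn:growth}. The proof uses two lemmas. The first
describes a run that fails. Its proof adapts the trace and log-determinant function of Byrd
and Nocedal \cite{byrd-nocedal} to the potential.

\begin{lemma}
 \label{lemma:failing}
 Let $V$ be any potential. Suppose that a run satisfies
 \begin{align}
  \label{eqn:failing}
  \varepsilon\leq\|g_k\|\leq G,\qquad\|y_k\|^2\leq Ms_k^\top y_k,\qquad
  \tau_k\geq\underline\tau,\qquad\delta_k\to0
 \end{align}
 with positive constants $\varepsilon,G,M,\underline\tau$. Then $\sum1/p_k$ and
 $\sum1/\nu_k$ converge, $z_k\to0$, $\Delta_k\to0$, and $T_k$ has a finite limit $T_\infty$.
 Moreover, the tails $E_k=\sum_{j\geq k}1/p_j$ satisfy
 \begin{align}
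  \label{eqn:tail}
  \tfrac12\varepsilon^2E_k\leq T_k\leq T_\infty+G^2E_k\qquad\text{for all large $k$.}
 \end{align}
\end{lemma}
\begin{proof}
 Define
 \begin{align*}
  W(z)=\int_1^z\frac{dx}{x\nu(x)}+\frac n{\nu(z)},\qquad\Psi_k=T_k-2MW(z_k).
 \end{align*}
 We have $W'=(1-n\beta)/(z\nu)=nz^{-1/n}(\Delta^{1/n})'$. So $W$ is an increasing concave
 function of $\Delta^{1/n}$, and for all $z,\bar z>0$,
 \begin{align}
  \label{eqn:tangent}
  W(z)\leq W(\bar z)+n\bar z^{-1/n}\big(\Delta(z)^{1/n}-\Delta(\bar z)^{1/n}\big).
 \end{align}
 Take $z=z_k$. With $\bar z=(4M)^n$, the inequality $n\Delta_k^{1/n}\leq T_k$ gives
 $\Psi_k\geq T_k/2-2MW(\bar z)$. With $\bar z=z_{k+1}$, the inequality $n(x^{1/n}-1)\leq x-1$
 and \eqref{eqn:det-ratio} give
 \begin{align*}
  W(z_k)-W(z_{k+1})
  \leq\frac n{\nu_{k+1}}\bigg(\Big(\frac{\Delta_k}{\Delta_{k+1}}\Big)^{1/n}-1\bigg)
  \leq\frac{\delta_k}{\tau_kp_k}-\frac1{\nu_{k+1}} .
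 \end{align*}
 The trace of \eqref{eqn:normalized} shows
 $T_{k+1}-T_k\leq-\varepsilon^2/p_k+M/\nu_{k+1}$. Since $\delta_k\to0$, it follows that
 \begin{align}
  \label{eqn:Psi}
  \Psi_{k+1}-\Psi_k\leq-\frac{\varepsilon^2}{2p_k}-\frac M{\nu_{k+1}}
  \qquad\text{for all large $k$.}
 \end{align}
 Hence both series converge. By \eqref{eqn:normalized} the increments of $T_k$ are then
 absolutely summable, so $T_k$ converges. Also $\lambda_{\min}(\bar B_k)\leq G^2/p_k\to0$.
 Thus $\Delta_k\to0$, and so $z_k\to0$.

 Summing $T_j-T_{j+1}\leq G^2/p_j$ gives the upper bound in \eqref{eqn:tail}. For the lower
 bound, fix a large $k$. For all sufficiently large $j$ we have $z_j\leq z_k$, and therefore
 $\Psi_k-\Psi_j\leq T_k$. Now sum \eqref{eqn:Psi} from $k$ to $j-1$ and let $j\to\infty$.
\end{proof}

Lemma~\ref{lemma:failing} bounds $\bar B_k$ from above. We also need to control its inverse,
as in Powell's analysis of exact line searches \cite{powell71}. The trace of $K_k$ has no
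convenient recursion, but a rank-one modification of $K_k$ does.

\begin{lemma}
 \label{lemma:J}
 Put $t_k=-s_k/\delta_k=K_kg_k/p_k$ and $J_{k+1}=K_k+(\pi_k-p_k)t_kt_k^\top$. Then
 $J_{k+1}\in\PD(n)$, and
 \begin{gather}
  \label{eqn:J-facts}
  J_{k+1}^{-1}=\bar B_{k+1}+\frac{g_kg_k^\top-y_ky_k^\top}{\pi_k},\qquad
  \det J_{k+1}=\frac{\tau_k^2}{\Delta_{k+1}},\qquad g_k^\top J_{k+1}g_k=\pi_k,\\
  \label{eqn:J-recursion}
  J_{k+1}=J_k+\pi_kt_kt_k^\top-p_k(t_k-t_{k-1})(t_k-t_{k-1})^\top\qquad(k\geq1).
 \end{gather}
\end{lemma}
\begin{proof}
 Note that $t_k^\top g_k=1$. The rank-one formulae give
 $J_{k+1}^{-1}=\bar B_k+(1/\pi_k-1/p_k)g_kg_k^\top$ and $\det J_{k+1}=\pi_k/(p_k\Delta_k)>0$.
 Positive definiteness follows, and so does \eqref{eqn:J-facts}, by \eqref{eqn:normalized}
 and \eqref{eqn:det-ratio}.

 Let $R_k=K_k-p_kt_kt_k^\top$. For $\xi\in\Real^n$ and $c\in\Real$,
 \begin{align}
  \label{eqn:square}
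  (\xi-cg_k)^\top K_k(\xi-cg_k)=\xi^\top R_k\xi+p_k(c-t_k^\top\xi)^2 .
 \end{align}
 Choose $c=t_k^\top\xi$ and put $\zeta=\xi-cg_k$, so that $s_k^\top\zeta=0$. By
 \eqref{eqn:U}, $K_{k+1}=PK_kP^\top+\nu_{k+1}s_ks_k^\top/s_k^\top y_k$, where
 $P^\top\zeta=\zeta$ and $P^\top y_k=0$. Since $\xi-cg_{k+1}=\zeta-cy_k$, we get
 \begin{align*}
  (\xi-cg_{k+1})^\top K_{k+1}(\xi-cg_{k+1})=\zeta^\top K_k\zeta+\pi_kc^2
  =\xi^\top J_{k+1}\xi .
 \end{align*}
 Evaluating the left side by \eqref{eqn:square} at index $k+1$ shows that
 $J_{k+1}=R_{k+1}+p_{k+1}(t_{k+1}-t_k)(t_{k+1}-t_k)^\top$. Lower the index by one and compare
 with $J_{k+1}=R_k+\pi_kt_kt_k^\top$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theorem:convergence}]
Let $L$ be the diameter of $\mathcal L$, and let $M>0$ bound $\|\nabla^2f\|$ on $\mathcal L$.
Averaging the Hessian over a step gives $\|y_k\|^2\leq Ms_k^\top y_k$ and
$s_k^\top y_k\leq ML^2$. Every step has $\underline\tau\leq\tau_k\leq2$, where
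$\underline\tau=1-c_2$. A Wolfe step lowers $f$ by at least $c_1\delta_k$. An exact step
lowers it by at least $\delta_k^2/(2ML^2)$, by comparison with the point
$x_k+\delta_ks_k/(ML^2)$. Hence $\delta_k\to0$ and $y_k\to0$.

Suppose that $f(x_k)$ does not tend to $\min f$. Since $f(x_k)-\min f\leq L\|g_k\|$,
the conditions \eqref{eqn:failing} hold. Put $d=n-1$, fix a large $k_0$, and for $k\geq k_0$
define
\begin{align*}
 Q=\sup_{j\geq k_0}z_j\nu_j^{n-2},\qquad N_k=(Q/\Delta_k)^{1/(2d)},\qquad
 \Phi_k=\tr J_k+2LN_k\|t_{k-1}\| .
\end{align*}
By Lemma~\ref{lemma:failing} and \eqref{eqn:growth}, $Q$ is finite and $N_k\to\infty$. Also
$\nu_k\leq N_k$, because $\nu_k^{2d}\Delta_k=z_k\nu_k^{n-2}$. Below, $C$ denotes constants
that depend only on $n$, $L$ and $\underline\tau$.

\smallskip\noindent\emph{Step 1: $\Phi_{k+1}\leq\Phi_k+CN_k^2/p_k$.}
We have $\pi_k\|t_k\|=\nu_{k+1}\tau_k\|s_k\|\leq2LN_{k+1}$. So \eqref{eqn:J-recursion} yields
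\begin{align*}
 \Phi_{k+1}-\Phi_k\leq4LN_{k+1}\|t_k\|-2LN_k\|t_{k-1}\|-p_k\|t_k-t_{k-1}\|^2 .
\end{align*}
If $N_{k+1}\leq N_k/2$, the right side is at most
\begin{align*}
 2LN_k\|t_k-t_{k-1}\|-p_k\|t_k-t_{k-1}\|^2\leq L^2N_k^2/p_k .
\end{align*}
If $N_{k+1}>N_k/2$, we drop the two negative terms and use \eqref{eqn:det-ratio}:
\begin{align*}
 N_{k+1}\|t_k\|\leq\frac{LN_{k+1}}{\delta_k}
 =\frac{LN_{k+1}\nu_{k+1}}{\tau_kp_k}\Big(\frac{N_k}{N_{k+1}}\Big)^{2d}
 \leq\frac{4^{d-1}L}{\underline\tau}\,\frac{N_k^2}{p_k}.
\end{align*}

\smallskip\noindent\emph{Step 2: a multiplicative bound.}
Since $\tr J_k\leq\Phi_k$, the determinant in \eqref{eqn:J-facts} gives
\begin{align}
 \label{eqn:det-bound}
 \underline\tau^2N_k^{2d}/Q\leq\det J_k\leq\Phi_k^d\,\lambda_{\min}(J_k).
\end{align}
As $k_0$ is large, $\|y_{k-1}\|\leq\|g_{k-1}\|$. Then \eqref{eqn:J-facts} shows
$\tr J_k^{-1}\geq T_k$, so $\lambda_{\min}(J_k)\leq n/T_k$. Therefore
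$N_k^2\leq C(Q/T_k)^{1/d}\Phi_k$, and Step 1 becomes
\begin{align}
 \label{eqn:multiplicative}
 \Phi_{k+1}\leq\Phi_k\bigg(1+\frac{C(Q/T_k)^{1/d}}{p_k}\bigg).
\end{align}

\smallskip\noindent\emph{Step 3: $T_\infty>0$.}
The lower bound in \eqref{eqn:tail} implies $C(Q/T_k)^{1/d}\leq1/(2E_k)$ for all large $k$.
For $d\geq2$ the reason is that $E_k\to0$. For $d=1$ the reason is that
$Q=\sup_{j\geq k_0}z_j$ can be made as small as we wish by the choice of $k_0$. Hence
\begin{align*}
 \frac{\Phi_{k+1}}{\Phi_k}\leq1+\frac{E_k-E_{k+1}}{2E_k}
 \leq\Big(\frac{E_k}{E_{k+1}}\Big)^{1/2},
\end{align*}
and $\Phi_k=O(E_k^{-1/2})$. If $T_\infty=0$, the upper bound in \eqref{eqn:tail} gives
$\Phi_kT_k\to0$. This is impossible, because the arithmetic-geometric mean inequality gives
\begin{align*}
 \Phi_kT_k\geq n^2(\det J_k\cdot\Delta_k)^{1/n}\geq n^2\underline\tau^{2/n}.
\end{align*}

\smallskip\noindent\emph{Step 4: the contradiction.}
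Since $T_\infty>0$ and $\sum1/p_k<\infty$, the sequence $\Phi_k$ is bounded, by
\eqref{eqn:multiplicative}. The last identity in \eqref{eqn:J-facts} gives
$\lambda_{\min}(J_k)\leq\pi_{k-1}/\varepsilon^2\leq2\delta_{k-1}N_k/\varepsilon^2$.
Then \eqref{eqn:det-bound} forces $N_k^{2d-1}\to0$, although $N_k\to\infty$.
\end{proof}

\section{Counterexamples below the Threshold}
\label{sec:examples}
For $n\geq3$, a power potential satisfies \eqref{eqn:growth} exactly when
$\gamma\geq-1/(n-2)$. The next theorem shows that no smaller exponent is admissible.

\begin{theorem}
 \label{theorem:counterexample}
 Let $n\geq3$, and let $V$ be the power potential with $\gamma<-1/(n-2)$.
 \begin{enumerate}
  \item[(a)] For every sufficiently large integer $m$, the strictly convex polynomial
   \begin{align}
    \label{eqn:polynomial}
    f(u,t,w)=u^2+t^{2m}+\|w\|^{2m+2},\qquad(u,t,w)\in\Real\times\Real\times\Real^{n-2},
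   \end{align}
   has a $V$-BFGS run with exact steps that converges to a non-stationary point. For $n=3$ it
   suffices that $1/m+1/(m+1)<1+1/\gamma$.
  \item[(b)] Let $0<c_1<c_2<1$, and let $r\geq2$ be an integer. Some strictly convex $C^r$
   function with bounded level sets has a $V$-BFGS run that converges to a non-stationary
   point, and whose steps are both exact and strong Wolfe steps.
 \end{enumerate}
\end{theorem}
Theorems~\ref{theorem:convergence} and \ref{theorem:counterexample} together give the first
row of Table~\ref{tbl:summary}.

\begin{corollary}
 \label{corollary:threshold}
 Let $n\geq3$ and $\gamma<1/n$. Use either exact steps, or strong Wolfe steps with fixed
 constants. Then $f(x_k)\to\min f$ holds for all runs of the method \eqref{eqn:power} under
 Assumption~\ref{assumption:convex} if and only if $\gamma\geq-1/(n-2)$, that is,
 $\rho\geq-1/(2n-3)$.
\end{corollary}

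The idea of the construction is as follows. Take $f(u,v)=u^2/2+\phi(v)$, where $\phi$ has a
very flat minimum at $v=0$. As $v$ approaches this minimum, $\det B_k$ decreases, and a
negative exponent responds with a scaling factor close to some $\theta>1$. The curvature that
$B_k$ assigns to $u$ then grows like $\theta^k$. Suppose that $\phi$ decays like $\lambda^k$
with $\lambda\theta>1$. Then the line search remains governed by $v$, and $u$ travels only a
short total distance.

To make this precise, we first describe a self-similar step in the variable $v$. From now on
in this section, $d=n-1$ and $\kappa=\gamma/(\gamma-1)\in(0,1)$.

\begin{definition}[seed]
 Let $0<\lambda<1$, let $\Lambda$ be an invertible matrix of order $d$ with $\|\Lambda\|<1$,
 let $e\in\Real^d$ be a unit vector, and let $H_*\in\PD(d)$. Put
 \begin{align*}
  s=(\Lambda-I)e,\qquad y=(\lambda\Lambda^{-\top}-I)e,\qquad
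  \theta=\big(\lambda^{-d}(\det\Lambda)^2\big)^{\kappa}.
 \end{align*}
 We call $(\lambda,\Lambda,e,H_*)$ a seed if
 \begin{align}
  \label{eqn:seed}
  (e+y)^\top s=0,\qquad H_*e\in\Real s,\qquad
  U_\theta[H_*;s,y]=\lambda^{-1}\Lambda H_*\Lambda^\top .
 \end{align}
\end{definition}
A seed has $s^\top y=-e^\top s>0$, so $s=-\alpha_*H_*e$ for some $\alpha_*>0$. Take
determinants in \eqref{eqn:seed}, and use \eqref{eqn:detU}, $1/\kappa=1-1/\gamma$ and
$1/\rho=1/\gamma-d$. This gives
\begin{align}
 \label{eqn:alpha}
 \alpha_*\theta^{1-d}=\lambda^{-d}(\det\Lambda)^2,\qquad\theta=\alpha_*^{-\rho}.
\end{align}
Thus $\theta$ is the factor that \eqref{eqn:power} assigns to an exact step of length
$\alpha_*$. The definition of $\theta$ also shows that
\begin{align}
 \label{eqn:criterion}
 \lambda\theta>1\quad\Longleftrightarrow\quad(\det\Lambda)^2>\lambda^{\,n-2+1/\gamma}.
\end{align}
The exponent $n-2+1/\gamma$ is positive precisely because $\gamma<-1/(n-2)$.

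\begin{lemma}
 \label{lemma:lifting}
 Take a seed with $\lambda\theta>1$. Let $\phi$ be a convex $C^2$ function on $\Real^d$,
 smooth near $e$, such that $\phi(\Lambda v)=\lambda\phi(v)$ for all $v$, $\nabla\phi(e)=e$
 and $\nabla^2\phi(e)\in\PD(d)$. Then $f(u,v)=u^2/2+\phi(v)$ has a $V$-BFGS run with exact
 steps such that $x_k\to(1,0)$ and
 \begin{align}
  \label{eqn:armijo}
  \frac{f(x_k)-f(x_{k+1})}{\delta_k}\ \longrightarrow\
  \frac{(1-\lambda)\phi(e)}{1-e^\top\Lambda e}.
 \end{align}
\end{lemma}

\begin{lemma}
 \label{lemma:seeds}
 The following seeds exist. In each of them, both blocks of
 $e=(e',e'')\in\Real\times\Real^{d-1}$ are non-zero.
 \begin{enumerate}
  \item[(i)] For $d=2$ and every integer $m\geq1$, there is a seed with
   $\Lambda=\diag(-\lambda^{1/(2m)},\lambda^{1/(2m+2)})$ and $\tr\Lambda=\lambda$.
  \item[(ii)] For $d\geq2$, there is $a_0\in(0,1/4)$ such that for all $a\in(0,a_0]$ and
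   $\ell\geq3$ there is a seed with $\lambda=a^\ell$ and $\Lambda=\diag(a/\eta,aO)$. Here $O$
   is an orthogonal matrix, and $\eta=\eta(a,\ell)\in[1/2,2]$ is continuous. If $d\geq3$, then
   $\eta-1/\eta\geq a/4$.
 \end{enumerate}
\end{lemma}
These lemmas are proved in Appendices~\ref{appendix:lifting} and \ref{appendix:seeds}.

\begin{proof}[Proof of Theorem~\ref{theorem:counterexample}]
(a) For $n=3$, take the seed (i). For $n\geq4$, take the seeds (ii) with $\ell=2m+2$. The
number $a\eta^m$ tends to zero as $a\to0$. At $a=a_0$ it exceeds one for all large $m$,
because $\eta-1/\eta\geq a_0/4$. So for some $a$ we have $a\eta^m=1$, which means
$(a/\eta)^{2m}=a^{2m+2}=\lambda$.

In both cases $\phi(t,w)=C_1t^{2m}+C_2\|w\|^{2m+2}$ satisfies
$\phi\circ\Lambda=\lambda\phi$. Since $e'$ and $e''$ are non-zero, we can choose $C_1,C_2>0$
with $\nabla\phi(e)=e$, and $\nabla^2\phi(e)$ is positive definite. By
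\eqref{eqn:criterion}, the condition $\lambda\theta>1$ reads
\begin{align*}
 \frac1m+\frac{n-2}{m+1}<n-2+\frac1\gamma ,
\end{align*}
and this holds for large $m$. Lemma~\ref{lemma:lifting} supplies the run. Rescaling $u$, $t$
and $w$ turns the function into \eqref{eqn:polynomial} and preserves the method.

(b) Take the seed (ii), with $a<1/6$ so small that $(1-a)(1-6a)>c_1(1+2a)$. Put
\begin{align*}
 a_1=a/\eta,\quad a_2=a,\quad r_1=|e'|,\quad r_2=\|e''\|,\quad
 \ell_i=\log\lambda/\log a_i\geq\ell/2 .
\end{align*}
Since $(\det\Lambda)^2\geq a^{2d}/4$, we can choose $\ell>2r$ so large that
\eqref{eqn:criterion} holds. Define $\phi_i$ on $[0,\infty)$ by
\begin{align*}
 \phi_i(0)=\phi_i'(0)=0,\qquad\phi_i''(x)=x^{\ell_i-2}\varpi_i(\log x),
\end{align*}
where $\varpi_i$ is smooth, positive and periodic with period $\log(1/a_i)$. Then
$\phi_i(a_ix)=\lambda\phi_i(x)$. The interval $(a_ir_i,r_i]$ corresponds to one period. By
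concentrating $\varpi_i$ near the start of that period, we arrange that at least the fraction
$1-a_i$ of $\int_0^{r_i}\phi_i''$ comes from $(0,2a_ir_i)$. We then multiply $\varpi_i$ by a
constant so that $\phi_i'(r_i)=r_i$. It follows that
\begin{align*}
 \phi_i(r_i)=\int_0^{r_i}(r_i-x)\phi_i''(x)\,dx\geq(1-2a_i)(1-a_i)r_i^2\geq(1-6a)r_i^2 .
\end{align*}
Let $\phi(t,w)=\phi_1(|t|)+\phi_2(\|w\|)$. This function is strictly convex and has bounded
level sets. It is $C^r$, since the derivatives of order $j$ of its two terms are
$O(|t|^{\ell_1-j})$ and $O(\|w\|^{\ell_2-j})$, and $\ell_i>r$. Lemma~\ref{lemma:lifting}
applies, and the limit in \eqref{eqn:armijo} is at least $(1-a)(1-6a)/(1+2a)>c_1$. After
finitely many steps are discarded, all steps are strong Wolfe steps.
\end{proof}

\begin{example}
 Let $n=3$ and $\gamma=-2$. Since $1/4+1/5<1/2$, the method with exact steps can fail on
 \begin{align*}
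  f(u,t,w)=u^2+t^8+w^{10}.
 \end{align*}
 Here $\lambda=\lambda^{1/10}-\lambda^{1/8}\leq\max_{0\leq x\leq1}(x^4-x^5)<0.1$, and
 $\phi(e)\geq1/10$ by Euler's identity. So the limit in \eqref{eqn:armijo} exceeds $0.04$.
 A tail of the run therefore consists of strong Wolfe steps whenever $c_1\leq0.04$.
\end{example}

\section{Unbounded Level Sets}
\label{sec:unbounded}
The proof of Theorem~\ref{theorem:convergence} uses the bound $\|s_k\|\leq L$. Without such a
bound the threshold moves, and it can be found for all potentials. Let $\mathcal F$ be the
class of convex functions on $\Real^n$ that are bounded below and have a Lipschitz gradient.

\begin{theorem}
 \label{theorem:integral}
 Let $n\geq2$, $0<c_1<c_2<1$, and let $V$ be a potential. Put
 \begin{align*}
  I_V=\int_0^1\frac{dz}{z\sqrt{\nu(z)}} .
 \end{align*}
 \begin{enumerate}
  \item[(a)] If $I_V=\infty$, every $V$-BFGS run with Wolfe steps on a function in
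   $\mathcal F$ satisfies $\liminf\|g_k\|=0$.
  \item[(b)] If $I_V<\infty$, some $C^\infty$ function in $\mathcal F$ has a $V$-BFGS run with
   strong Wolfe steps and $\|g_k\|\geq1$ for all $k$.
 \end{enumerate}
\end{theorem}
For a power potential, $I_V=\infty$ means $\gamma\geq0$. Part (b) is proved in
Appendix~\ref{appendix:integral}.

\begin{proof}[Proof of part (a)]
 Let $M$ be a Lipschitz constant of $\nabla f$. The standard inequalities
 $\|y_k\|^2\leq Ms_k^\top y_k$ and $\|g_k\|^2\leq2M(f(x_0)-\inf f)$ hold, and
 $\sum\delta_k<\infty$. If $\liminf\|g_k\|>0$, then Lemma~\ref{lemma:failing} applies.
 Consider the decreasing function
 \begin{align*}
  \Gamma(z)=\int_z^1\frac{\Delta'(x)\,dx}{\Delta(x)\sqrt{\nu(x)}}
  =\int_z^1\frac{dx}{x\sqrt{\nu(x)}}+\frac{2n}{\sqrt{\nu(1)}}-\frac{2n}{\sqrt{\nu(z)}} .
 \end{align*}
 Suppose that $z_{k+1}<z_k$. Since $\nu\Delta$ is increasing, \eqref{eqn:det-ratio} gives
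 \begin{align*}
  \Gamma(z_{k+1})-\Gamma(z_k)
  \leq\frac1{\sqrt{\nu_{k+1}\Delta_{k+1}}}\int_{z_{k+1}}^{z_k}\frac{\Delta'}{\sqrt\Delta}\,dx
  \leq2\sqrt{\frac{\delta_k}{\tau_kp_k}} .
 \end{align*}
 The final bound is trivial if $z_{k+1}\geq z_k$, and it is summable by the Cauchy-Schwarz
 inequality. So $\Gamma(z_k)$ is bounded above. As $z_k\to0$ and $\nu_k\to\infty$, we conclude
 that $I_V<\infty$.
\end{proof}
This argument needs only Lemma~\ref{lemma:failing} and $\sum\delta_k<\infty$. Hence, if
$I_V=\infty$, it also gives $f(x_k)\to\min f$ for all Wolfe runs under
Assumption~\ref{assumption:convex}.

\section{Concluding Remarks}
\label{sec:remarks}
A least-change property with respect to a Bregman divergence does not guarantee convergence
on convex functions. This is so even for an affine invariant update, a polynomial objective
and exact line searches. In large dimension, the failing values of $\rho$ in
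\eqref{eqn:power} fill about half of its negative range $(-1/(n-1),0)$. They include the
exponents $\gamma=-1$ and $\gamma=-2$, whose one-step sensitivity was tabulated in \cite{ko2}
for $n\geq10$.

Three limits of these results should be stated. First, our counterexamples are not uniformly
convex, and we make no claim about uniformly convex functions below the threshold. Second,
the failing initial data are taken from a stable manifold. A linear change of variables makes
$B_0=I$, but we have not shown failure from an open set of initial data. Third,
Theorem~\ref{theorem:convergence} uses an upper bound on $\tau_k$. For general Wolfe steps
under Assumption~\ref{assumption:convex} with $n\geq3$, we have proved convergence for
$\gamma\geq0$ and failure for $\gamma<-1/(n-2)$. The exponents in between are left open for
that line search.

\appendix

\section{Proof of Lemma~\ref{lemma:lifting}}
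\label{appendix:lifting}
We use the stable manifold theorem in the following local form \cite[Theorem 5.1]{hps}. Let
$F$ be a smooth map, not necessarily invertible, defined near a fixed point $\zeta_*$ in a
Euclidean space. Let $\mathcal E$ be the spectral subspace of $DF(\zeta_*)$ for the
eigenvalues of modulus less than one. Then there is a $C^1$ manifold $\mathcal W$ through
$\zeta_*$, with tangent space $\mathcal E$ at $\zeta_*$, whose forward orbits stay in a
prescribed neighbourhood of $\zeta_*$ and converge to $\zeta_*$. Eigenvalues of modulus one
are allowed.

\smallskip\noindent\emph{The rescaled iteration.}
A state is $\zeta=(u,\epsilon,v,H)$, with $u,\epsilon\in\Real$, $v\in\Real^d$, and $H$
symmetric of order $n$. We work near
\begin{align*}
 \zeta_*=\big(1,\,0,\,e,\,\diag(0,H_*)\big).
\end{align*}
Given $\zeta$, define $\hat f(\xi,v')=u\xi+\epsilon\xi^2/2+\phi(v')$ and
$\hat g=\nabla\hat f(0,v)=(u,\nabla\phi(v))$. Consider the line search equation
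\begin{align}
 \label{eqn:line}
 \nabla\hat f\big((0,v)-\alpha H\hat g\big)^\top H\hat g=0 .
\end{align}
Differentiating $\phi\circ\Lambda=\lambda\phi$ shows that $\nabla\phi(\Lambda e)=e+y$ and
$\nabla^2\phi(\Lambda e)\in\PD(d)$. Hence at $\zeta_*$ the number $\alpha_*$ is a simple root
of \eqref{eqn:line}. It continues to a smooth positive root $\alpha(\zeta)$. Put
\begin{align*}
 \hat s=(\hat s_u,\hat s_v)=-\alpha H\hat g,\qquad
 \hat y=\nabla\hat f\big((0,v)+\hat s\big)-\hat g,\qquad S=\diag(\lambda,\Lambda),
\end{align*}
and define
\begin{align*}
 F(\zeta)=\Big(u+\epsilon\hat s_u,\ \ \lambda\epsilon,\ \ \Lambda^{-1}(v+\hat s_v),\ \
 \lambda S^{-1}\,U_{\alpha^{-\rho}}[H;\hat s,\hat y]\,S^{-\top}\Big).
\end{align*}
At $\zeta_*$ we have $\hat s=(0,s)$ and $\hat y=(0,y)$. So $F$ is smooth near $\zeta_*$, and
$F(\zeta_*)=\zeta_*$ by \eqref{eqn:seed} and \eqref{eqn:alpha}.

\smallskip\noindent\emph{An orbit with a positive definite matrix.}
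Regard $\epsilon$ and $\det H$ as functions of the state. Both vanish at $\zeta_*$. Their
differentials there are $d\epsilon$ and $\det H_*\,dH_{11}$, which are linearly independent.
The map $F$ multiplies $\epsilon$ by $\lambda$. By \eqref{eqn:detU} and \eqref{eqn:line}, it
multiplies $\det H$ by
\begin{align*}
 \lambda^{n-2}(\det\Lambda)^{-2}\,\alpha^{1+\rho d};
\end{align*}
for singular $H$ this follows by continuity. By \eqref{eqn:alpha}, this factor equals
$1/(\lambda\theta)$ at $\zeta_*$.

The two differentials are therefore left eigenvectors of $DF(\zeta_*)$, with eigenvalues
$\lambda$ and $1/(\lambda\theta)$ in $(0,1)$. So they vanish on the spectral complement of
$\mathcal E$, and they remain independent on $\mathcal E$. Thus $(\epsilon,\det H)$ maps
every neighbourhood of $\zeta_*$ in $\mathcal W$ onto a neighbourhood of $(0,0)$. We can
therefore choose $\zeta_{k_0}\in\mathcal W$, close to $\zeta_*$, with $\det H>0$ and
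$\epsilon=\lambda^{k_0}$ for some large integer $k_0$. Near $\zeta_*$ the matrix $H$ has at
least $n-1$ positive eigenvalues, so $\det H>0$ implies $H\in\PD(n)$. The update
\eqref{eqn:U} preserves positive definiteness, since $\hat s^\top\hat y>0$. We obtain an
orbit
\begin{align*}
 \zeta_k=(u_k,\lambda^k,v_k,H_k)\to\zeta_*,\qquad H_k\in\PD(n),\quad k\geq k_0 .
\end{align*}

\smallskip\noindent\emph{The original variables.}
Set $x_k=(u_k,\Lambda^kv_k)$ and $B_k^{-1}=\lambda^{-k}S^kH_k(S^k)^\top$. With the hatted
quantities evaluated at $\zeta_k$, we have
\begin{align*}
 f\big((u_k,0)+S^k(\xi,v')\big)=u_k^2/2+\lambda^k\hat f(\xi,v').
\end{align*}
Consequently,
\begin{align*}
 g_k=\lambda^k(S^k)^{-\top}\hat g,\qquad
 s_k=S^k\hat s=-\alpha B_k^{-1}g_k,\qquad y_k=\lambda^k(S^k)^{-\top}\hat y .
\end{align*}
Equation \eqref{eqn:line} says that $g_{k+1}^\top s_k=0$. Since $f$ is convex, the step is
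exact, and \eqref{eqn:power} gives $\theta_k=\alpha^{-\rho}$. The last component of $F$ then
says that $B_{k+1}^{-1}=U_{\theta_k}[B_k^{-1};s_k,y_k]$. So $(x_k,B_k)_{k\geq k_0}$ is a
$V$-BFGS run, and $x_k\to(1,0)$. Finally,
$\lambda^{-k}(f(x_k)-f(x_{k+1}))\to\phi(e)-\phi(\Lambda e)$ and
$\lambda^{-k}\delta_k\to-e^\top s$. This proves \eqref{eqn:armijo}.\qed

\section{Proof of Lemma~\ref{lemma:seeds}}
\label{appendix:seeds}
\subsection{Part (i)}
The function $\lambda^{1/(2m+2)}-\lambda^{1/(2m)}-\lambda$ is positive for small $\lambda>0$
and negative at $\lambda=1$. Choose a zero $\lambda\in(0,1)$, so that $\tr\Lambda=\lambda$.
The diagonal entries of $I-\Lambda^{-1}$ have opposite signs. Hence some unit vector $e$ with
non-zero entries satisfies $e^\top\Lambda^{-1}s=e^\top(I-\Lambda^{-1})e=0$. This is the first
condition in \eqref{eqn:seed}. The Cayley-Hamilton theorem gives
\begin{align*}
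 y^\top\Lambda s=e^\top(\lambda I-\Lambda)s=\det\Lambda\cdot e^\top\Lambda^{-1}s=0 .
\end{align*}
So the matrix $P$ in \eqref{eqn:U} has range $\Real\Lambda s$. Both the range and the kernel
of $Z=\Lambda^{-1}P$ are then equal to $\Real s$.

Put $h_0=\Lambda^{-1}s$ and $h_1=Zh_0$. Since $e^\top h_0=0$ and $e^\top s\neq0$, the vectors
$h_0$ and $s$ are independent. Thus $h_1$ is a non-zero multiple of $s$, and $Zh_1=0$. The
matrix
\begin{align*}
 H_*=\frac\lambda{s^\top y}\Big(h_0h_0^\top+\frac\lambda\theta\,h_1h_1^\top\Big)
\end{align*}
is positive definite and has $H_*e\in\Real s$. It also satisfies
$H_*=(\lambda/\theta)ZH_*Z^\top+\lambda h_0h_0^\top/s^\top y$, which is the last condition in
\eqref{eqn:seed}.\qed

\subsection{Part (ii)}
We perturb a cyclic permutation of an orthonormal basis.

\smallskip\noindent\emph{A family of matrices and vectors.}
Split $\Real^d$ into consecutive coordinate blocks, indexed by the integers
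$0\leq i\leq d/2$. Block $i$ has dimension $d_i=1$ if $i=0$ or $i=d/2$, and $d_i=2$ otherwise.
Let $A$ act on block $0$ as multiplication by $\eta$, and on a two-dimensional block as the
rotation by an angle $\psi_i$. If $d$ is even, let $A$ act on block $d/2$ as $-1$, and set
$\psi_{d/2}=\pi$. Let the component of $e$ in block $i$ be $\sqrt{\omega_i}$ times a fixed
unit vector, where $\omega_i>0$ and $\sum_i\omega_i=1$. There are $d$ free parameters
$\xi=(\eta,\psi,\omega)$. Define
\begin{align*}
 \mu_j=e^\top A^je=\omega_0\eta^j+\sum_{i\geq1}\omega_i\cos j\psi_i,\qquad j\in\mathbb Z .
\end{align*}
The base point $\xi_0$ is $\eta=1$, $\psi_i=2\pi i/d$, $\omega_i=d_i/d$. There $A$ is
orthogonal, $A^d=I$, and $\mu_j=0$ unless $d$ divides $j$. So $e,Ae,\ldots,A^{d-1}e$ are
orthonormal at $\xi_0$.

We claim that $\xi\mapsto(\mu_{-1},\mu_1,\ldots,\mu_{d-1})$ has an invertible derivative at
$\xi_0$. Along a tangent vector, $\dot\mu_j=X_j+jY_j+j\dot\eta/d$, where
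\begin{align*}
 X_j=\sum_{0\leq i\leq d/2}\dot\omega_i\cos\frac{2\pi ij}d,\qquad
 Y_j=-\sum_{0<i<d/2}\omega_i\dot\psi_i\sin\frac{2\pi ij}d .
\end{align*}
Both sequences have period $d$. The first is even with $X_0=0$, and the second is odd.
Suppose that $\dot\mu_{-1},\dot\mu_1,\ldots,\dot\mu_{d-1}$ all vanish. From
$\dot\mu_1-\dot\mu_{-1}=2\dot\eta/d$ we get $\dot\eta=0$. For $1\leq j<d$, the equations
$\dot\mu_j=\dot\mu_{d-j}=0$ then read $X_j+jY_j=0$ and $X_j-(d-j)Y_j=0$. So $X=Y=0$, and
Fourier inversion gives $\dot\omega=0$ and $\dot\psi=0$. This proves the claim.

\smallskip\noindent\emph{The equations.}
Introduce independent parameters $a,b,q$ near zero. Put
\begin{gather*}
 s=(aA^{-\top}-I)e,\qquad y=(bA-I)e,\qquad \tilde q=q\,\eta^{2\kappa},\\
 Z=A^\top\Big(I-\frac{sy^\top}{s^\top y}\Big),\qquad h_j=Z^jA^\top s\quad(j\geq0).
\end{gather*}
At $(\xi,a,b,q)=(\xi_0,0,0,0)$ we have $s=y=-e$ and $h_j=-A^{-1-j}e$ for $0\leq j<d$. In
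particular $h_{d-1}=s$ there. Near this point $h_0,\ldots,h_{d-1}$ is therefore a basis, and
we may define smooth functions $\sigma_j$, $r_j$ and $\chi$ by
\begin{align*}
 s=\sum_{j<d}\sigma_jh_j,\qquad
 \sum_{j\geq d}\tilde q^{\,j-d}(e^\top h_j)h_j=\sum_{j<d}r_jh_j,\qquad
 \chi=\frac{e^\top h_{d-1}+\tilde qr_{d-1}}{\sigma_{d-1}} .
\end{align*}
The series converges, with its derivatives, because $|\tilde q|\,\|Z\|^2<1$. Consider the $d$
equations
\begin{align}
 \label{eqn:system}
 \begin{gathered}
 y^\top A^{-\top}s=0,\qquad e^\top h_0=0,\\
 e^\top h_j=\tilde q^{\,d-1-j}(\chi\sigma_j-\tilde qr_j)\qquad(1\leq j\leq d-2).
 \end{gathered}
\end{align}
When $a=b=q=0$, the right sides vanish and $y^\top A^{-\top}s=\mu_{-1}$. Also
$Z=A^\top(I-ee^\top)$ in that case. Expanding $Z^j$ shows that $e^\top h_j+\mu_{j+1}$ is a
polynomial in $\mu_1,\ldots,\mu_j$ without constant or linear terms. So $\xi_0$ solves
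\eqref{eqn:system}, and the Jacobian with respect to $\xi$ is invertible by the claim. The
implicit function theorem gives a smooth solution $\xi(a,b,q)$ for $|a|,|b|,|q|\leq a_0$. We
take $a_0<1/4$ so small that $\eta\in[1/2,2]$ and all $\omega_i>0$. If $d\geq3$, then
$\mu_{-2}=0$ at $\xi_0$, and we also require $|\mu_{-2}|\leq1/2$.

\smallskip\noindent\emph{The seed.}
Given $a\in(0,a_0]$ and $\ell\geq3$, put $b=a^{\ell-1}$ and $q=(b/a)^{1+d\kappa}$. Both lie in
$(0,a_0]$. With $\xi=\xi(a,b,q)$, define
\begin{align*}
 \lambda=ab,\qquad\Lambda=aA^{-\top},\qquad
 H_*=\frac b{a\,s^\top y}\sum_{j\geq0}\tilde q^{\,j}h_jh_j^\top .
\end{align*}
Then $\Lambda$ has the required form and $\|\Lambda\|\leq2a<1$. The vectors $s$ and $y$ are
those in the definition of a seed. We have $(e+y)^\top s=b\,e^\top h_0=0$. Hence
$s^\top y>0$ and $H_*\in\PD(d)$. Moreover $\theta=(a/b)^{d\kappa}\eta^{-2\kappa}$, so
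$\tilde q=b/(a\theta)$. It follows that
\begin{align*}
 \lambda\Lambda^{-1}U_\theta[H_*;s,y]\Lambda^{-\top}
 =\tilde qZH_*Z^\top+\frac b{a\,s^\top y}\,h_0h_0^\top=H_* .
\end{align*}

It remains to show that $H_*e\in\Real s$. The functional $x\mapsto y^\top A^{-\top}x$ vanishes
on $h_j$ for every $j\geq1$, and takes the value $s^\top y\neq0$ on $h_0$. Therefore $r_0=0$,
and the first equation of \eqref{eqn:system} gives $\sigma_0=0$. The other equations and the
definition of $\chi$ now yield
\begin{align*}
 \sum_{j\geq0}\tilde q^{\,j}(e^\top h_j)h_j
 =\sum_{j<d}\big(\tilde q^{\,j}e^\top h_j+\tilde q^{\,d}r_j\big)h_j
 =\tilde q^{\,d-1}\chi\sum_{j<d}\sigma_jh_j=\tilde q^{\,d-1}\chi\,s .
\end{align*}
So we have a seed.

Finally, the first two equations of \eqref{eqn:system} can be written as
$(1+ab)\mu_{-1}=b+a\mu_{-2}$ and $\mu_1=a$. Let $d\geq3$. Since $b\leq a/4$ and
$|\mu_{-2}|\leq1/2$, we get $\mu_{-1}\leq3a/4$. Hence
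$\omega_0(\eta-1/\eta)=\mu_1-\mu_{-1}\geq a/4$, and so $\eta-1/\eta\geq a/4$.\qed

\section{Proof of Theorem~\ref{theorem:integral} (b)}
\label{appendix:integral}
We prescribe the determinants, then the run, and then the function.

\smallskip\noindent\emph{The determinants.}
Since $\beta<1/n$, we have $\nu(x)\leq2^{1/n}\nu(z)$ for $z\leq x\leq2z$. So $I_V<\infty$
forces $\nu(z)\to\infty$ as $z\to0$. The function $\Theta=\Delta\sqrt\nu$ is strictly
increasing and tends to zero at zero, while $\nu/\Theta^2=\Delta^{-2}$ is decreasing. Put
$r=c_2/2$. For large $k$ define $z_k$ by $\Theta(z_k)=r^{2k}$, and set
\begin{align*}
 \nu_k=\nu(z_k),\qquad\Delta_k=\Delta(z_k),\qquad p_k=\sqrt{\nu_k}.
\end{align*}
Then $z_k\downarrow0$ and $p_k\Delta_k=r^{2k}$. On $[z_{k+1},z_k]$ we have
$\nu\leq r^{-4}\nu_{k+1}$. Therefore
\begin{align*}
 \frac{r^2\log r^{-2}}{p_{k+1}}\leq\int_{z_{k+1}}^{z_k}\frac{\Theta'\,dz}{\Theta\sqrt\nu},
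 \qquad\text{while}\qquad
 \int_0^1\frac{\Theta'\,dz}{\Theta\sqrt\nu}=I_V+\frac{2n-1}{\sqrt{\nu(1)}}<\infty .
\end{align*}
Thus $\sum1/p_k<\infty$.

\smallskip\noindent\emph{The run.}
Define
\begin{gather*}
 A_k=1+\sum_{j\geq k}\frac1{p_j},\qquad
 \omega_k=\frac{r^k\sqrt{A_{k+1}}}{A_k},\qquad
 b_k=\sum_{j\geq k}\frac{\omega_j}{p_jA_{j+1}},\\
 \epsilon_k=\omega_k+b_k,\qquad
 l_k=\frac{(\epsilon_k-\epsilon_{k+1})A_{k+1}}{\nu_{k+1}\Delta_{k+1}} .
\end{gather*}
Then $b_k=o(r^k)$ and $\epsilon_k=r^k(1+o(1))$. Up to a factor with a positive limit, $l_k$
equals $1/(p_{k+1}r^{k+1})$. So $\sum l_k\epsilon_k<\infty$. Also $l_k\to\infty$, because
$(p_kr^k)^2=z_k\nu_k^{3/2-n}\to0$. We start at an index $k_0$ so large that
$\epsilon_k>\epsilon_{k+1}$ and
\begin{align}
 \label{eqn:curvature}
 0<\frac{\epsilon_{k+1}-b_{k+1}}{\epsilon_k-b_{k+1}}<c_2\qquad(k\geq k_0).
\end{align}
In the first two coordinates, put
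\begin{align*}
 g_k=\binom1{-\epsilon_k},\quad s_k=l_k\binom{b_{k+1}}1,\quad
 \bar B_k=A_k\binom1{-b_k}\binom1{-b_k}^{\!\top}
 +\frac{\Delta_k}{A_k}\binom01\binom01^{\!\top},
\end{align*}
and $y_k=g_{k+1}-g_k$. Then $\det\bar B_k=\Delta_k$ and
$g_k^\top\bar B_k^{-1}g_k=1/A_k+\omega_k^2A_k/\Delta_k=p_k$. So $\bar B_k-g_kg_k^\top/p_k$ is
singular. Its first row is $A_{k+1}(1,-b_{k+1})$, and hence
\begin{align*}
 \bar B_k-\frac{g_kg_k^\top}{p_k}=A_{k+1}\binom1{-b_{k+1}}\binom1{-b_{k+1}}^{\!\top}.
\end{align*}
This matrix annihilates $s_k$, and $g_k^\top s_k<0$. So $s_k$ is a positive multiple of
$-\bar B_k^{-1}g_k$. The definition of $l_k$ now gives \eqref{eqn:normalized}. Extend the
vectors by zeros and $\bar B_k$ by an identity block of order $n-2$. Then $B_k=\nu_k\bar B_k$
has determinant $z_k$, so these matrices obey the $V$-BFGS update. The quotient in
\eqref{eqn:curvature} is $1-\tau_k$, so $1-c_2<\tau_k<1$.

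\smallskip\noindent\emph{The function.}
Start at $x_{k_0}=0$ and put $x_{k+1}=x_k+s_k$. The first two coordinates $u_k,v_k$ of $x_k$
satisfy $u_k\geq0$ and $v_k\uparrow\infty$. Fix a smooth non-decreasing function $\chi$ on
$[0,1]$ that equals $0$ on $[0,c_1]$ and equals $1$ near $1$. Define $\phi$ by $\phi(0)=0$,
$\phi'(v)=-\epsilon_{k_0}$ for $v\leq0$, and
\begin{align*}
 \phi'(v)=-\epsilon_k+(\epsilon_k-\epsilon_{k+1})\,\chi\big((v-v_k)/l_k\big),
 \qquad v_k\leq v\leq v_{k+1}.
\end{align*}
Then $\phi$ is smooth and convex, and $\phi''$ is bounded. It is bounded below because
$\sum l_k\epsilon_k<\infty$. Let $h$ be a mollification of $\max(u,-1)$ with $h(u)=u$ for
$u\geq0$. The function $f=h(u)+\phi(v)$ of the first two coordinates is $C^\infty$, belongs to
$\mathcal F$, and has $\nabla f(x_k)=g_k$. Finally,
\begin{align*}
 f(x_{k+1})-f(x_k)\leq-\delta_k+(1-c_1)s_k^\top y_k\leq-c_1\delta_k .
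\end{align*}
So all steps are strong Wolfe steps, and $\|g_k\|\geq1$.\qed

\end{document}
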